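# Higher-Order Accelerated Coordinate Descent with Near-Optimal Query Complexity for Every Sparsity Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract**

Accelerated coordinate descent is fastest when it samples coordinates according to the square roots of their smoothness parameters. We find the corresponding rule for methods that use derivatives of order $p$. The objective is a known convex function with a domain of diameter $R$, plus unknown convex terms. Term $j$ reads a known set of coordinate blocks and has an $H_j$-Lipschitz $p$-th derivative. We count queries to single terms, and not the arithmetic between queries.

When each of $n$ terms reads its own block, our method samples according to $H_j^{1/(p+1)}$ and reaches error $\varepsilon$ with
$$\widetilde O\Big(n+\Big(\big(\textstyle\sum_j H_j^{1/(p+1)}\big)^{p+1}R^{p+1}/\varepsilon\Big)^{2/(3p+1)}\Big)$$
queries. For $p=2$ and equal parameters, the factor $n$ in the leading term of the optimal full Newton method becomes $n^{6/7}$. More generally, we determine the randomized query complexity, up to logarithmic factors, for every sparsity pattern, all smoothness parameters and all query costs. The lower bound is for high-dimensional blocks and queries at feasible points. The upper bound also covers linear models such as empirical risk minimization.

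# 1 Introduction

A central question about coordinate methods is how often each coordinate should be visited. Following Nesterov [17] and Lee and Sidford [15], Allen-Zhu, Qu, Richtárik and Yuan [2] gave a simple answer for first-order methods (see also [19]). Their method `NU_ACDM` visits a coordinate with smoothness parameter $L_i$ at a rate proportional to $\sqrt{L_i}$. Its error after $T$ steps is $O\big((\sum_i\sqrt{L_i})^2R^2/T^2\big)$.

In this paper, we ask the same question for Newton and tensor methods. We consider the problem

$$\min_{x\in\mathcal X}\Big\{F(x)\stackrel{\rm def}{=}\psi(x)+\sum_{j=1}^m f_j(M_jx)\Big\}.\tag{1.1}$$

Here $\mathcal X$ is a compact convex set of diameter at most $R$, the function $\psi$ is continuous and convex on $\mathcal X$, and the $M_j$ are nonzero matrices with $\|M_j\|\le1$. All of these are known, and $\psi$ and $\mathcal X$ may couple the coordinates arbitrarily.

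Each $f_j$ is unknown and convex, and its $p$-th derivative is $H_j$-Lipschitz. We assume no bound on its derivatives of order at most $p$. A *query* returns the value and the first $p$ derivatives of one $f_j$ at one point.

Our main case is that $x$ consists of $n$ blocks and $M_j$ selects a set $S_j\subseteq[n]$ of them. We call $(S_1,\dots,S_m)$ the *sparsity pattern*. Throughout the paper we write

$$Q_j\stackrel{\rm def}{=}\frac{H_jR^{p+1}}{\varepsilon},\qquad \alpha\stackrel{\rm def}{=}\frac{2}{3p+1},\qquad\gamma\stackrel{\rm def}{=}\frac{p-1}{3p+1}.$$

**First-Order vs. Higher-Order Methods.** Minimizing a single term takes about $Q_j^\alpha$ queries in high dimension [3, 8, 13, 16]. For $p=1$, the bound $\sum_j\sqrt{Q_j}$ is the sum of these individual complexities, so $\sum_jQ_j^\alpha$ is the natural guess for general $p$. We show that this guess is polynomially too large for coordinate problems as soon as $p\ge2$. The reason is that a Taylor model becomes more accurate when its argument moves less, and all blocks share one budget of movement.

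## 1.1 The Separable Case

Suppose that $F(x)=\psi(x)+\sum_{i=1}^nf_i(x_i)$. Our method `NU_ATM` (non-uniform accelerated tensor method) finds an $\varepsilon$-minimizer with probability at least $2/3$, and its expected number of queries is

$$\widetilde O\Big(n+\Big(\sum_iQ_i^{1/(p+1)}\Big)^{\frac{2p+2}{3p+1}}\Big).\tag{1.2}$$

Apart from logarithms and the additive $n$, this says that the error after $T$ queries is

$$\frac{\big(\sum_iH_i^{1/(p+1)}\big)^{p+1}R^{p+1}}{T^{(3p+1)/2}}.$$

Block $i$ is sampled at a rate proportional to $H_i^{1/(p+1)}$, apart from a floor that gives every block a few queries. It is also queried whenever it has moved far or waited long. The bound (1.2) is smaller than $\sum_iQ_i^\alpha$ by a factor of up to $n^\gamma$. This factor is $n^{1/7}$ for $p=2$, and its exponent approaches $1/3$ as $p$ grows. See Table 1.

| Method | order $p$ | $p=1$ | $p=2$, all $Q_i=Q$ |
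|---|---|---|---|
| optimal tensor method, querying all blocks [8, 13, 16] | $n\max_iQ_i^\alpha$ | $n\max_i\sqrt{Q_i}$ | $nQ^{2/7}$ |
| `NU_ACDM` [2] (see Remark 1.1) | – | $\sum_i\sqrt{Q_i}$ | – |
| best possible bound in terms of the $H_i$ for unstructured sums | $\sum_iQ_i^\alpha$ | $\sum_i\sqrt{Q_i}$ | $nQ^{2/7}$ |
| this paper (upper and lower bound) | $\big(\sum_iQ_i^{1/(p+1)}\big)^{1-\gamma}$ | $\sum_i\sqrt{Q_i}$ | $n^{6/7}Q^{2/7}$ |

Table 1: Queries in the separable case, omitting logarithms and the additive $n$. The third row is (1.3) for a single block.

## 1.2 General Sparsity Patterns

Suppose that a query to $f_j$ costs $c_j>0$. Define

$$\mathcal C\stackrel{\rm def}{=}\max_\mu\ \sum_{j=1}^mc_j\big(1+Q_j^\alpha\,\mu(S_j)^\gamma\big),\tag{1.3}$$

where $\mu$ ranges over the probability distributions on the blocks, and $0^0=1$. Our main result is that $\mathcal C$ is the randomized complexity of (1.1), up to logarithmic factors.

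- `NU_ATM` succeeds with probability $2/3$ at expected cost $\widetilde O(\mathcal C)$, in every dimension (Theorem 6.1).
- For every pattern, every algorithm that queries feasible points has worst-case expected cost $\widetilde\Omega(\mathcal C)$, once the blocks have large enough dimension (Theorem 7.1).

Since $\gamma=0$ for $p=1$, the pattern has no effect on first-order complexity in this model. At every higher order, (1.3) gives its effect. The upper bound holds for arbitrary matrices $M_j$, with $\mu(S_j)$ replaced by $\operatorname{tr}(M_jWM_j^\top)$ for a positive semidefinite $W$ of unit trace.

**Techniques.** The proof has three parts.

1. One query yields a convex model that accounts, up to a constant factor, for all but a smooth part of a term's Bregman divergence near the query point (Lemma 5.1). This holds at every order, however large the Hessian is.
2. Each term keeps its model at a *prediction* of a future iterate, with its own prediction horizon. The prediction stays almost still even when the iterate travels far.
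3. We damp the momentum sequence on all time scales at once. A single matrix of small trace then controls how often each prediction leaves the range of its model.

**Remark 1.1.** Our results concern query complexity, and they need the decomposition (1.1) into convex terms. `NU_ACDM` handles a non-separable black-box function with cheap iterations. Our case $p=1$ therefore has the rate of [2] but does not contain its theorem. We do not settle the higher-order complexity of black-box functions with no known decomposition.

# 2 Applications

**Empirical Risk Minimization.** Let $A\in\mathbb R^{n\times d}$ have nonzero rows $a_1,\dots,a_n$, and consider

$$\min_{x\in\mathcal X}\ \psi(x)+\frac1n\sum_{i=1}^n\phi_i(\langle a_i,x\rangle).\tag{2.1}$$

**Theorem 2.1.** *Suppose each $\phi_i$ is convex with a $1$-Lipschitz $p$-th derivative. Then* `NU_ATM` *finds an $\varepsilon$-minimizer of (2.1) with probability $2/3$, and its expected number of queries to single losses is*

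$$\widetilde O\bigg(n+\Big(\frac{\|A\|^{p-1}\big(\sum_i\|a_i\|^{2/(p+1)}\big)^{p+1}R^{p+1}}{n\varepsilon}\Big)^{\frac2{3p+1}}\bigg).$$

*Proof.* Apply Theorem 6.1 with $M_i=a_i^\top/\|a_i\|$ and $H_i=\|a_i\|^{p+1}/n$. The $i$-th summand of (6.1) is $1+(R^{p+1}/n\varepsilon)^\alpha\|a_i\|^{2\alpha}(a_i^\top Wa_i)^\gamma$. Now use Hölder's inequality and $\sum_ia_i^\top Wa_i\le\|A\|^2$. $\square$

For $p=1$ this is the familiar dependence on $\sum_i\|a_i\|$. For $p=2$ and unit rows it is $\widetilde O\big(n+\lambda^{1/7}n^{5/7}(R^3/\varepsilon)^{2/7}\big)$, where $\lambda=\|A\|^2/n\in[1/d,1]$. Well-spread data thus saves a factor of up to $d^{1/7}$ over the best possible bound for unstructured sums.

**Pairwise Models on Graphs.** Place a block on each of $n$ vertices and a term on each of $m$ edges, with all $Q_j=Q$ and unit costs. On a regular graph, the average of $\mu(S_j)$ over the edges is $2/n$ for every $\mu$. By concavity, $\mathcal C=m\big(1+Q^\alpha(2/n)^\gamma\big)$. The saving of order $n^\gamma$ is therefore available even on the complete graph. On a star, placing $\mu$ at the center gives $\mathcal C=m(1+Q^\alpha)$, and no polynomial saving is possible.

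# 3 Other Related Work

Partially separable objectives go back to Griewank and Toint [9]. Doikov and Richtárik [6] and Hanzely et al. [10] analyze block and subspace cubic Newton methods. Their iterations are much cheaper than ours, but they do not attain the rate $\varepsilon^{-2/7}$. Dong et al. [7] exploit sparsity patterns for nonsmooth sums, with a complexity that depends on the dimension.

Kamzolov, Gasnikov and Dvurechensky [12] separate the oracle complexities of two highly smooth summands. Tsedenov and Kovalev [20] and Zhang, Chen, Li and Zhang [23] study second-order methods for convex finite sums, under mean-square and individual Hessian smoothness respectively. These works concern unstructured sums, which correspond to a single block in our model. Our subject is the dependence on which variables each term reads. For $p=1$, square-root bounds for finite sums are known; see for instance [11].

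We use several ideas from earlier work.

- Our refresh step is an implicit form of the random gradient extrapolation of Lan and Zhou [14].
- A mixture of proximal terms centered at lagged iterates appears in the multi-timescale method of Zhang and Jaillet [22]. We combine it with the classical Rademacher–Menshov chaining argument.
- Kovalev and Gasnikov [13] fix the step sizes in advance and charge the inner iterations to the movement of the iterates.
- Updating only the coordinates that have moved is standard in interior-point methods [4]. Adil, Jiang and Kyng [1] combine it with acceleration for $\ell_\infty$ regression. See [5] for lazy updates of the whole Hessian.
- Our lower bound uses the chain functions of [3], together with the flat regions and random links of Woodworth and Srebro [21].

# 4 Notations

We use Euclidean norms for vectors and the induced norms for matrices and tensors. Let $x^*$ be a minimizer of $F$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ depend only on $p$. A tilde hides powers of $\Lambda\stackrel{\rm def}{=}\ln(3+m+\sum_jQ_j)$. We often use the identities $1-\gamma=(p+1)\alpha$ and $2\gamma=(p-1)\alpha$.

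**Definition 4.1.** *For an integer $p\ge1$ and $H>0$, a function $f$ on a Euclidean space is $(p,H)$-smooth if $\|\nabla^pf(y)-\nabla^pf(w)\|\le H\|y-w\|$ for all $y,w$.*

Let $\hat f_w$ be the Taylor polynomial of degree $p$ of such an $f$ at $w$. Taylor's theorem gives

$$\|\nabla^if(y)-\nabla^i\hat f_w(y)\|\le\frac{H\|y-w\|^{p+1-i}}{(p+1-i)!}\qquad(0\le i\le p).\tag{4.1}$$

Hence the regularized model $\bar f_w(y)\stackrel{\rm def}{=}\hat f_w(y)+\frac{pH}{(p+1)!}\|y-w\|^{p+1}$ satisfies

$$0\le\bar f_w(y)-f(y)\le H\|y-w\|^{p+1},\qquad\|\nabla\bar f_w(y)-\nabla f(y)\|\le2H\|y-w\|^p.\tag{4.2}$$

This model is convex when $f$ is convex [18].

**Definition 4.2.** *For $W\succeq0$, the load of term $j$ is $\omega_j(W)\stackrel{\rm def}{=}\operatorname{tr}(M_jWM_j^\top)$.*

In the algorithm and the proofs we rescale $x$ and $F$ so that $R=\varepsilon=1$. Then $f_j$ is $(p,Q_j)$-smooth.

# 5 NU_ATM with Arbitrary Radii

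The method is built on the following lemma.

**Lemma 5.1** (Convex model). *There is a constant $C_p\ge1$ with the following property. Let $f$ be convex and $(p,H)$-smooth. Fix a point $w$ and a radius $r>0$, and put*
$$\delta=Hr^{p-1},\qquad D(y)=f(y)-f(w)-\langle\nabla f(w),y-w\rangle.$$
*One query at $w$ determines a finite convex function $K$ such that, whenever $\|v-w\|\le r$ and $q\in\frac12\partial K(v)$,*
$$D(v)\le C_p\big(D(v+h)-\langle q,h\rangle+\delta\|h\|^2\big)\qquad\text{for all }h.$$
*For $p\le3$, one can take $K$ to be a convex quadratic.*

**Parameters.** `NU_ATM` takes radii $\rho_1,\dots,\rho_m>0$ as input. We choose them in Section 6. Let

$$\Lambda_\rho=\ln\Big(3+m+\sum_j\big(Q_j+Q_j\rho_j^{p-1}+\rho_j^{-2}\big)\Big).$$

Let the integer $L$ be a sufficiently large multiple of $\lceil\Lambda_\rho\rceil$, with the multiple depending only on $p$. Set

$$\nu=4C_p,\quad T_j=\max\big\{1,(28LQ_j\rho_j^{p-1})^{\frac1{p+1}}\big\},\quad\tau_j=\frac1{T_j},\quad r_j=\tau_j\rho_j,\quad\delta_j=Q_jr_j^{p-1}.$$

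The method has a clock $t$ that never exceeds $7L$, so

$$4t\tau_j^2\delta_j\le1.\tag{5.1}$$

**State.** The method produces points $z_1,z_2,\dots$ in $\mathcal X$ and maintains a weighted average $x$ of them. For each term it stores:

- a snapshot $w_j$ and the gradient $g_j=\nabla f_j(w_j)$;
- the model $K_j$ of Lemma 5.1 at $w_j$, with radius $r_j$;
- the time $s_j$ and the point $\hat z_j$ of its last refresh.

The *horizon* of term $j$ is $b_j=(1+\tau_j)s_j$. The computation of $z_k$ always uses the proximal term

$$P_k(z)\stackrel{\rm def}{=}\frac12\sum_{l=0}^L2^{-l}\|z-z_{k-2^l}\|^2.$$

**Model step.** Define $v_j(z)=M_j\frac{tx+(b_j-t)z}{b_j}$. This is the value that $M_jx$ would have at time $b_j$ if all future points were equal to $z$. For $a\ge0$, let

$$z(a)=\operatorname*{argmin}_{z\in\mathcal X}\ a\Big(\psi(z)+\sum_j\Big[\langle g_j,M_jz\rangle+\frac{\nu b_j}{2(b_j-t)}K_j(v_j(z))\Big]\Big)+P_k(z).\tag{5.2}$$

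This requires no queries. The minimizer is unique, and by compactness it is continuous in $a$. For $z=z(a)$, the optimality condition provides vectors $q_j\in\frac12\partial K_j(v_j(z))$ such that, for all $y\in\mathcal X$,

$$a\Big(\psi(z)-\psi(y)+\sum_j\langle g_j+\nu q_j,M_j(z-y)\rangle\Big)\le\langle\nabla P_k(z),y-z\rangle.\tag{5.3}$$

**Refresh.** The procedure $\texttt{Refresh}(j,q)$ increases $k$ by one and considers

$$G(z)=(1+\tau_j)t\,f_j\Big(M_j\frac{x+\tau_jz}{1+\tau_j}\Big)-\tau_jt\langle g_j+q,M_jz\rangle+P_k(z).$$

Using queries to $f_j$ only, it finds $z_k\in\mathcal X$ with

$$\langle\nabla G(z_k),z_k-y\rangle\le2^{-L}\qquad\text{for all }y\in\mathcal X.\tag{5.4}$$

It then sets $w_j\leftarrow M_j\frac{x+\tau_jz_k}{1+\tau_j}$, $s_j\leftarrow t$ and $\hat z_j\leftarrow z_k$, and queries $f_j$ at $w_j$ to update $g_j$ and $K_j$. It leaves $x$ and $t$ unchanged.

---
**Algorithm 1** `NU_ATM`$(\rho_1,\dots,\rho_m)$

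1. Pick any $\bar x\in\mathcal X$. Let $x$ minimize (1.1) with each $f_j$ replaced by its regularized model at $M_j\bar x$.
2. Set $t\leftarrow t_0=1/(1+2\sum_jQ_j)$, $k\leftarrow0$, and $z_i\leftarrow x$ for all $i\le0$. For each $j$, set $w_j\leftarrow M_jx$, $s_j\leftarrow t$, $\hat z_j\leftarrow x$, and compute $g_j$ and $K_j$.
3. **While** $t<6L$ and $k\le2^L-m-3$:
   - (a) Call $\texttt{Refresh}(j,0)$ for each $j$ with $t>(1+\frac{\tau_j}{2\nu})s_j$.
   - (b) Set $k\leftarrow k+1$ and $\bar a\leftarrow t/(3\nu\sum_jT_j)$. Let $a$ be the smallest number in $[0,\bar a]$ such that $\|M_j(z(a)-\hat z_j)\|\ge\rho_j$ for some $j$, and *flag* one such $j$. If there is no such number, let $a=\bar a$.
   - (c) Set $z_k\leftarrow z(a)$ and record $q_1,\dots,q_m$ from (5.3). Set $x\leftarrow\frac{tx+az_k}{t+a}$ and $t\leftarrow t+a$.
   - (d) Select at most one term, choosing $j$ with probability $\pi_j=\nu aT_j/t$. If $j$ is selected, call $\texttt{Refresh}(j,q_j)$.
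   - (e) If a term $j$ was flagged in (b), call $\texttt{Refresh}(j,0)$.
4. **Return** $x$.
---

The probabilities in (d) sum to at most $1/3$. Line (a) ensures that $b_j>t$ in (5.2).

**Theorem 5.2.** *For any radii and any instance of (1.1),* `NU_ATM` *returns an $\varepsilon$-minimizer with probability at least $2/3$. Moreover, there is a matrix $W\succeq0$ with $\operatorname{tr}W\le1$, depending on the instance and the radii, such that for every $j$ the expected number of queries to $f_j$ is*
$$O(\Lambda_\rho^3)\cdot\Big(1+(Q_j\rho_j^{p-1})^{\frac1{p+1}}+\frac{\omega_j(W)}{\rho_j^2}\Big).$$
*All queries to $f_j$ lie in $M_j\mathcal X$.*

**Remark 5.3** (Work between queries). Each step solves a subproblem in all the variables. For $p\le3$ these are explicit convex programs, together with a scalar search for $a$. For $p\ge4$, evaluating $K_j$ involves a nonconvex maximization, and we make no claim about running time.

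## 5.1 Proof Outline

Let $D_j(y)=f_j(y)-f_j(w_j)-\langle g_j,y-w_j\rangle\ge0$. We use the nonnegative potential

$$\Psi\stackrel{\rm def}{=}t\Big(F(x)-F(x^*)+\sum_j\big[D_j(M_jx)+\tau_jD_j(M_jx^*)\big]\Big).$$

Write $\Delta\Psi_k$ for its change during the step that produces $z_k$, and let $N\le2^L$ be the final value of $k$. Define

$$\Gamma_k=\langle\nabla P_k(z_k),x^*-z_k\rangle,\qquad\Sigma=\sum_{k=1}^N\sum_{l=0}^L2^{-l}(z_k-z_{k-2^l})(z_k-z_{k-2^l})^\top.$$

The first lemma explains the choice of $P_k$. The terms $\Gamma_k$ telescope, and what is left over controls the movement of $z$ on every time scale.

**Lemma 5.4.** *We have $\sum_{k=1}^N\Gamma_k\le\frac12(L+1-\operatorname{tr}\Sigma)$. Also, for every $j$ and every family of non-overlapping integer intervals $[k,k']\subseteq[0,N]$,*
$$\sum_{[k,k']}\|M_j(z_{k'}-z_k)\|^2\le2(L+1)\,\omega_j(\Sigma).$$

A model step uses old information, and it incurs an error $B_j$ for each term.

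**Lemma 5.5.** *Consider a model step that produces $z_k$. If $a=0$, then $\Delta\Psi_k\le\Gamma_k$. Suppose $a>0$. Let $x,t$ denote the values after the step, let $v_j=v_j(z_k)$, and let $\theta_j=\frac{b_j-t}{\tau_js_j}$. Then $\theta_j\in[1-\frac1\nu,1]$ and $\|v_j-w_j\|\le r_j$. Moreover, $\Delta\Psi_k\le\Gamma_k+\sum_jB_j$, where*
$$B_j\stackrel{\rm def}{=}\frac a{\theta_j\tau_j}\big(4D_j(v_j)-2D_j(M_jx)\big)-\nu a\langle q_j,M_j(z_k-x^*)\rangle.$$

The random refresh repays this error in expectation, and the other refreshes do no harm.

**Lemma 5.6.** *A refresh with $q=0$ satisfies $\Delta\Psi_k\le\Gamma_k+2^{-L}$. A refresh of $j$ in line (d) satisfies*
$$\Delta\Psi_k\le\Gamma_k+2^{-L}+\tfrac14\|z_k-z_{k-1}\|^2-B_j/\pi_j,$$
*where $B_j$ belongs to the preceding model step.*

Finally, a refresh is cheap unless it moves the variables of its own term far.

**Lemma 5.7.** *A refresh of $j$ can be carried out with $O\big(L(1+\|M_j(z_k-z_{k-1})\|/\rho_j)\big)$ queries to $f_j$, all in $M_j\mathcal X$.*

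*Proof of Theorem 5.2.* Initially $D_j(M_jx)=0$. Since $\tau_j\le1$,

$$\Psi_0\le t_0\Big(\psi(x)-\psi(x^*)+\sum_j\langle g_j,M_j(x-x^*)\rangle\Big)\le2t_0\sum_jQ_j\le1.$$

The middle inequality uses the optimality of $x$ in line 1 and (4.2).

In each iteration, the errors $B_j$ in Lemmas 5.5 and 5.6 cancel in conditional expectation. The number of iterations is bounded, so we may sum over them. Using Lemma 5.4, $N\le2^L$ and $\sum_k\|z_k-z_{k-1}\|^2\le\operatorname{tr}\Sigma$, we obtain

$$\mathbb E\big[\Psi_N+\tfrac14\operatorname{tr}\Sigma\big]\le1+\tfrac{L+1}2+1\le L.\tag{5.5}$$

Let $W=\mathbb E[\Sigma]/(4L)$, so that $\operatorname{tr}W\le1$. We now count the refreshes of term $j$, using $\ln(7L/t_0)=O(L)$.

- A refresh in line (a) multiplies $s_j$ by at least $1+\tau_j/(2\nu)$. There are $O(LT_j)$ of them.
- The expected number in line (d) is $\nu T_j\,\mathbb E\sum a/t\le\nu T_j\ln(7L/t_0)=O(LT_j)$.
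- For each refresh in line (e), $M_jz$ has moved by at least $\rho_j$ between the step that produced $\hat z_j$ and the step that flagged $j$. These intervals do not overlap. By Lemma 5.4, their expected number is $O(L^2\omega_j(W)/\rho_j^2)$.

We also have $\sum_k\|M_j(z_k-z_{k-1})\|^2\le\omega_j(\Sigma)$. Lemma 5.7 and the inequality $u\le1+u^2$ therefore bound the expected number of queries to $f_j$ by $O(L^2T_j+L^3\omega_j(W)/\rho_j^2)$. This implies the stated bound.

It remains to bound the failure probability. Each model step either flags a term or multiplies $t$ by $1+1/(3\nu\sum_jT_j)$. Together with the counts above, this gives $\mathbb E[N]=O(L^2e^{\Lambda_\rho})$, with a constant that does not depend on the choice of $L\ge\Lambda_\rho$.

When $L$ is a large enough multiple of $\Lambda_\rho$, Markov's inequality shows that the limit on $k$ stops the loop with probability at most $1/6$. By (5.5), $\Psi_N>6L$ also has probability at most $1/6$. Outside these two events, $t\ge6L$ and $F(x)-F(x^*)\le\Psi_N/t\le1$. $\square$

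## 5.2 Proofs of Missing Lemmas

*Proof of Lemma 5.1.* Translate so that $w=0$. Then $D$ is convex, nonnegative and $(p,H)$-smooth, with $D(0)=0$ and $\nabla D(0)=0$. Write $y=v+h$. We use the standard fact that a nonnegative function $\Phi$ with a $\beta$-Lipschitz gradient satisfies $\|\nabla\Phi\|^2\le2\beta\Phi$.

*Case $p=1$.* Take $K=0$. Then
$$D(v)\le D(y)+\|\nabla D(y)\|\|h\|+\tfrac\delta2\|h\|^2\le2D(y)+\delta\|h\|^2.$$

*Case $p\in\{2,3\}$.* Take $K(y)=\frac12y^\top\nabla^2D(0)y$, so that $q=\frac12\nabla^2D(0)v$. By convexity, the function
$$\Phi(\xi)=D(v+\xi)-D(\xi)-\langle\nabla D(\xi),v\rangle$$
is nonnegative. Its gradient is $\int_0^1[\nabla^2D(\xi+sv)-\nabla^2D(\xi)]v\,ds$. This is $2H\|v\|$-Lipschitz if $p=2$ and $\frac12H\|v\|^2$-Lipschitz if $p=3$. Hence $e=\nabla\Phi(0)=\nabla D(v)-2q$ satisfies $\|e\|^2\le4\delta D(v)$. It follows that
$$D(y)-\langle q,h\rangle\ge\tfrac12\big(D(y)-\langle\nabla D(v),h\rangle\big)+\tfrac12\langle e,h\rangle\ge\tfrac12D(v)-\sqrt{\delta D(v)}\,\|h\|\ge\tfrac14D(v)-\delta\|h\|^2.$$

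*Case $p\ge4$.* Let $\hat D$ be the Taylor polynomial of $D$ at $0$. We take the upper envelope of its lowered tangent planes:
$$K(y)=\max_{\|\xi\|\le r}\big\{\hat D(\xi)+\langle\nabla\hat D(\xi),y-\xi\rangle-4\delta\|\xi\|^2\big\}.$$
This function is finite and convex, and the choice $\xi=0$ shows that $K\ge0$.

Let $\ell_\xi(y)=D(\xi)+\langle\nabla D(\xi),y-\xi\rangle$ be the true tangent plane. By (4.1), the tangent planes of $D$ and $\hat D$ at $\xi$ differ at $y$ by at most
$$H\|\xi\|^p(3r+\|h\|)\le4\delta\|\xi\|^2+\delta\|h\|^2.$$
Using this at $y$, and again at $v$ (where $h=0$), we obtain
$$K(y)\le D(y)+\delta\|h\|^2,\qquad K(v)\ge\ell_\xi(v)-8\delta\|\xi\|^2\quad\text{for all }\|\xi\|\le r.\tag{5.6}$$

Let $Z=K(v)+D(y)+\delta\|h\|^2$. Since $\langle q,h\rangle\le\frac12(K(y)-K(v))$, the first inequality in (5.6) gives
$$D(y)-\langle q,h\rangle+\delta\|h\|^2\ge Z/2.$$
So it suffices to prove $D(v)\lesssim Z$. If $\|h\|>r$, this follows from (5.6) with $\xi=v$. Assume from now on that $\|h\|\le r$, so $\|y\|\le2r$. We repeatedly use that all norms on univariate polynomials of degree at most $p$ are equivalent.

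*Step 1: growth along a line.* Let $\|\xi\|\le r$, and let $\kappa\ge1$ be a constant depending only on $p$. On $[-\kappa,\kappa]$, the function $s\mapsto D(s\xi)$ is within $\kappa^{p+1}\delta\|\xi\|^2$ of the polynomial $\hat D(s\xi)$. On $[0,1]$ it lies between $0$ and $D(\xi)$. Therefore
$$D(s\xi)\lesssim D(\xi)+\delta\|\xi\|^2\qquad(|s|\le\kappa).\tag{5.7}$$

*Step 2: second differences.* Let $\|\xi\|\le r$ and $U(\xi)=D(y)+D(\xi)+\delta\|\xi\|^2$. Define
$$J(s)=D(sy+\xi)+D(sy-\xi)-2D(sy)\ge0,$$
and let $\hat J$ be the same expression for $\hat D$. It is a polynomial in $s$ of degree at most $p$. Applying (4.1) with $i=2$ and with $i=1$ gives
$$|J(s)-\hat J(s)|\le3^{p-1}\delta\|\xi\|^2\ \ (0\le s\le1),\qquad|J'(0)-\hat J'(0)|\le4\delta\|\xi\|^2.$$
For $0\le s\le\frac12$, convexity and (5.7) give
$$J(s)\le D(y)+\tfrac12D(2\xi)+\tfrac12D(-2\xi)\lesssim U(\xi).$$
Equivalence of norms, applied to $\hat J$, now yields $J(1)+|J'(0)|\lesssim U(\xi)$.

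We have $D(y\pm\xi)\le J(1)+2D(y)$. We also have
$$\langle\nabla D(\xi),y\rangle=J'(0)-\langle\nabla D(-\xi),y\rangle\ge J'(0)-D(y-\xi).$$
Thus, for a constant $C'$ depending only on $p$,
$$D(y\pm\xi)\le C'U(\xi),\qquad\langle\nabla D(\xi),y\rangle\ge-C'U(\xi).\tag{5.8}$$

*Step 3: choosing a tangent plane.* Let $\kappa=C'+1$ and $\xi=-h/\kappa$, so that $v=y+\kappa\xi$. Using $\langle\nabla D(\xi),\xi\rangle\ge D(\xi)$ and (5.8),
$$\ell_\xi(v)\ge\kappa D(\xi)-C'U(\xi)=D(\xi)-C'\big(D(y)+\delta\|\xi\|^2\big).$$
By (5.6), $D(\xi)\lesssim Z$. By (5.7), $D(-h)=D(\kappa\xi)\lesssim Z$. Finally, (5.8) with $-h$ in place of $\xi$ gives $D(v)=D(y-h)\le C'U(-h)\lesssim Z$. $\square$

*Proof of Lemma 5.4.* For a lag $i=2^l$,
$$2\langle z_k-z_{k-i},x^*-z_k\rangle=\|z_{k-i}-x^*\|^2-\|z_k-x^*\|^2-\|z_k-z_{k-i}\|^2.$$
Summed over $k$, the first two terms on the right telescope to at most $i$. Multiplying by $2^{-l}/2$ and summing over $l$ proves the first claim.

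For the second claim, choose an integer shift $u$ uniformly from $\{0,\dots,2^L-1\}$. Call the intervals $[u+i2^l,u+(i+1)2^l]$ with $i\in\mathbb Z$ and $0\le l\le L$ *dyadic*. Each $[k,k']$ splits into at most $2(L+1)$ dyadic intervals, and no dyadic interval is used twice across the family.

By Cauchy–Schwarz, the left side is at most $2(L+1)$ times the sum of the squared increments of $M_jz$ over all dyadic intervals in $[0,N]$. The interval $[k-2^l,k]$ is dyadic with probability $2^{-l}$. So this sum has expectation at most $\omega_j(\Sigma)$. $\square$

*Proof of Lemma 5.5.* If $a=0$, then $\Delta\Psi_k=0$, and $\Gamma_k\ge0$ by (5.3). Suppose $a>0$, and write $x^-,t^-$ for the values before the step. We drop the index $j$ when discussing a single term.

By line (a) and the choice of $\bar a$,
$$s\le t\le\big(1+\tfrac\tau{2\nu}\big)\big(1+\tfrac\tau{3\nu}\big)s\le\big(1+\tfrac\tau\nu\big)s.$$
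This gives $\theta\in[1-\frac1\nu,1]$.

Since $tx=t^-x^-+az_k$, we can also write $v=M\frac{tx+(b-t)z_k}b$. The snapshot $w$ is this same expression at the time of the last refresh. Therefore
$$v-w=\frac1b\Big(\sum a'M(z'-\hat z)+(b-t)M(z_k-\hat z)\Big),$$
where the sum is over the model steps $(a',z')$ since that refresh. Whenever $a'>0$, line (b) and the continuity of $z(\cdot)$ give $\|M(z'-\hat z)\|\le\rho$. The coefficients sum to $(b-s)/b\le\tau$, so $\|v-w\|\le\tau\rho=r$.

Next, write $f_j$ as its tangent plane at $w_j$ plus $D_j$. The convexity of $\psi$ and $\tau_j\le1$ give
$$\Delta\Psi_k\le a\Big(\psi(z_k)-\psi(x^*)+\sum_j\langle g_j,M_j(z_k-x^*)\rangle\Big)+2\sum_j\big(tD_j(M_jx)-t^-D_j(M_jx^-)\big).$$
By (5.3), the first part is at most $\Gamma_k-\nu a\sum_j\langle q_j,M_j(z_k-x^*)\rangle$.

For the second part, the perspective function $u\mapsto(t^-+u)D\big(M\frac{t^-x^-+uz_k}{t^-+u}\big)$ is convex for $u\ge0$. Comparing its slopes on $[0,a]$ and on $[a,b-t^-]$ gives
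$$tD(Mx)-t^-D(Mx^-)\le\frac a{b-t}\big(bD(v)-tD(Mx)\big)\le\frac a{\theta\tau}\big(2D(v)-D(Mx)\big).$$
The last step uses $b-t=\theta\tau s$, $b\le2s$ and $t\ge s$. $\square$

*Proof of Lemma 5.6.* We drop the index $j$. Let $D,g$ refer to the old snapshot, and let $D',g',w'$ refer to the new one. The function $D'-D$ is affine, with slope $g-g'$ and with value $-D(w')$ at $w'$. Since $(1+\tau)w'=Mx+\tau Mz_k$,

$$\begin{aligned}\Delta\Psi_k&=-(1+\tau)tD(w')+\tau t\langle g'-g,M(z_k-x^*)\rangle\\&\le-(1+\tau)tD(w')+\tau t\langle q,M(z_k-x^*)\rangle+\Gamma_k+2^{-L}.\end{aligned}\tag{5.9}$$

The inequality is (5.4) with $y=x^*$. This proves the claim for $q=0$.

In line (d), the point $z_{k-1}$ comes from the model step. Let
$$\bar v=M\frac{x+\tau z_{k-1}}{1+\tau},\qquad h=w'-\bar v=\frac\tau{1+\tau}M(z_k-z_{k-1}),\qquad\mathcal E=D(\bar v+h)-\langle q,h\rangle+\delta\|h\|^2.$$
By (5.1), $(1+\tau)t\delta\|h\|^2\le\frac14\|z_k-z_{k-1}\|^2$. Hence (5.9) implies
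$$\Delta\Psi_k-\Gamma_k-2^{-L}-\tfrac14\|z_k-z_{k-1}\|^2\le\tau t\langle q,M(z_{k-1}-x^*)\rangle-(1+\tau)t\,\mathcal E.\tag{5.10}$$

The point $v$ of Lemma 5.5 equals $\theta\bar v+(1-\theta)Mx$. Apply Lemma 5.1 with displacement $\theta h$, and then use convexity:
$$\frac{D(v)}{C_p}\le D(v+\theta h)-\theta\langle q,h\rangle+\theta^2\delta\|h\|^2\le\theta\mathcal E+(1-\theta)D(Mx).$$
Since $\nu=4C_p$ and $1-\theta\le1/\nu$, we get $\nu\theta\mathcal E\ge4D(v)-D(Mx)$. Since $1\le1+\tau\le2$, it follows that
$$(1+\tau)\nu\theta\mathcal E\ge4D(v)-2D(Mx).$$
Finally, $\pi_j=\nu a/(\tau t)$. So $\pi_j$ times the right side of (5.10) is at most $-B_j$. $\square$

*Proof of Lemma 5.7.* Write $G(z)=\phi(Mz)+\chi(z)$, where $\chi$ is a known $1$-strongly convex quadratic. The function $\phi$ is convex and $(p,H')$-smooth with $H'=t\tau^{p+1}Q_j\le7LQ_j$. By (5.1), $H'\rho^{p-1}\le1$.

For $\varrho=\rho,2\rho,4\rho,\dots$, let $\mathcal Z=\{z\in\mathcal X:\|M(z-z_{k-1})\|\le\varrho\}$. Starting from $y_0=z_{k-1}$, run the tensor method
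$$y_{i+1}=\operatorname*{argmin}_{z\in\mathcal Z}\ \bar\phi_{My_i}(Mz)+\chi(z).$$
Each step makes one query to $f_j$, at a point of $M\mathcal X$.

Let $y^*$ minimize $G$ on $\mathcal Z$, and let $e_i=G(y_i)-G(y^*)\ge\frac12\|y_i-y^*\|^2$. Comparing with the point $y_i+\lambda(y^*-y_i)$ and using (4.2), we get for every $\lambda\in[0,1]$
$$e_{i+1}\le(1-\lambda)e_i+H'\lambda^{p+1}\|M(y_i-y^*)\|^{p+1}\le\big(1-\lambda+2\lambda^{p+1}(2\varrho/\rho)^{p-1}\big)e_i.$$
The first inequality with $\lambda=1$ gives $e_1\le H'$. The second with $\lambda=\rho/(4\varrho)$ gives $e_{i+1}\le(1-\frac\rho{8\varrho})e_i$.

Let $\zeta=\min\{\frac12,\frac\rho2,\frac{2^{-L}}{4H'}\}$. After $O(L\varrho/\rho)$ steps, the last two iterates are within $\zeta$ of $y^*$. By (4.2), the gradient of the last model at the last iterate $y$ then differs from $\nabla G(y)$ by at most $2H'(2\zeta)^p\le2^{-L}$.

If $\|M(y-z_{k-1})\|<\varrho$, the added constraint is inactive. Then $z_k=y$ satisfies (5.4), and we stop. This happens at the latest when $\varrho>1$.

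Otherwise, let $z^*$ minimize $G$ on $\mathcal X$. Either $z^*\notin\mathcal Z$ or $z^*=y^*$, and in both cases $\|M(z^*-z_{k-1})\|\ge\varrho/2$. The final radius is therefore at most $\max\{\rho,4\|M(z^*-z_{k-1})\|\}$. By (5.4) and strong convexity, $\|z_k-z^*\|^2\le2^{-L}\le\rho^2$. Summing the geometrically increasing costs completes the proof. $\square$

# 6 Choosing the Sampling Rates

For general matrices $M_j$, define

$$\mathcal C\stackrel{\rm def}{=}\max_{W\succeq0,\ \operatorname{tr}W=1}\ \sum_jc_j\big(1+Q_j^\alpha\,\omega_j(W)^\gamma\big).\tag{6.1}$$

If $M_j$ selects the blocks in $S_j$, then $\omega_j(W)=\mu(S_j)$, where $\mu_i$ is the trace of the $i$-th diagonal block of $W$. So (6.1) agrees with (1.3).

**Theorem 6.1.** *There are radii, depending only on $p$ and the $M_j,Q_j,c_j$, for which* `NU_ATM` *finds an $\varepsilon$-minimizer of (1.1) with probability at least $2/3$, at expected cost $O(\Lambda^3\mathcal C)$.*

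*Proof.* For $p=1$, take $\rho_j=1$ in Theorem 5.2.

For $p\ge2$, let $W^*$ attain the maximum in (6.1), and write $\omega_j^*=\omega_j(W^*)$. Every $\omega_j^*$ is positive. Otherwise, mixing $W^*$ with a small amount of the normalized identity would increase the objective, because $u^\gamma$ has infinite slope at $0$. First-order optimality now shows that, for all $W\succeq0$ with $\operatorname{tr}W\le1$,

$$\sum_jc_jQ_j^\alpha(\omega_j^*)^{\gamma-1}\omega_j(W)\le\sum_jc_jQ_j^\alpha(\omega_j^*)^\gamma\le\mathcal C.\tag{6.2}$$

Choose $\rho_j^2=\max\{(\omega_j^*)^{1-\gamma}Q_j^{-\alpha},(1+Q_j)^{-2}\}$. Then (6.2) gives $\sum_jc_j\omega_j(W)/\rho_j^2\le\mathcal C$. Direct substitution gives
$$(Q_j\rho_j^{p-1})^{\frac1{p+1}}\le\max\{Q_j^\alpha(\omega_j^*)^\gamma,1\}.$$
In particular, $\Lambda_\rho=O(\Lambda)$. The claim follows from Theorem 5.2. $\square$

In the separable case with unit costs, Hölder's inequality shows that the maximum in (1.3) is attained at $\mu_i\propto Q_i^{1/(p+1)}$. This proves (1.2). The quantity $\mu_i^{1-\gamma}Q_i^{-\alpha}$ is then the same for all blocks, which is why the rates $T_i$ are proportional to $H_i^{1/(p+1)}$ apart from their floors.

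**Corollary 6.2** (Strongly convex case). *Suppose $F$ is also $\sigma$-strongly convex. Define $\mathcal C$ and $\Lambda$ with $Q_j=H_jR^{p-1}/\sigma$, and let $\ell=\lceil\log_2(2+\sigma R^2/\varepsilon)\rceil$. Then an $\varepsilon$-minimizer can be found with probability $2/3$, at expected cost $O(\Lambda^3\mathcal C\,\ell\log(2\ell))$.*

*Proof.* Suppose we know a point within $R'\le R$ of $x^*$. Intersect $\mathcal X$ with the ball of radius $R'$ around it, and minimize to accuracy $\sigma R'^2/8$. This halves the distance bound, and the parameters of this subproblem are $O(H_jR^{p-1}/\sigma)$. Run $\ell$ such phases. In each phase, repeat Theorem 6.1 $O(\log(2\ell))$ times and keep the point with the smallest value of $F$. $\square$

# 7 A Matching Lower Bound

**Theorem 7.1.** *Fix $p\ge1$, nonempty sets $S_1,\dots,S_m\subseteq[n]$, and positive numbers $H_j,c_j,R,\varepsilon$. Let each block have dimension $d$, sufficiently large in terms of these data. Let $\psi=0$, and let $\mathcal X$ be the ball of diameter $R$ around the origin. Suppose a randomized algorithm queries each $f_j$ only in $M_j\mathcal X$ and finds an $\varepsilon$-minimizer of every instance with probability at least $2/3$. Then its expected cost on some instance is $\Omega(\mathcal C/\Lambda^2)$.*

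*Proof.* Normalize $R=\varepsilon=1$. Let $B$ be twelve times the worst-case expected cost. If we stop the algorithm before its cost exceeds $B$, it still succeeds with probability at least $7/12$. For any distribution on instances, we may then fix its random bits. It therefore suffices to study deterministic algorithms with budget $B$.

**Step 1: the term $\sum_jc_j$.** Choose an index $J$ with probability proportional to $c_J$. Let $f_J(y)=\pm4\langle e,y\rangle$, with a random sign and a fixed unit vector $e$, and let all other terms be zero. No point is $1$-optimal for both signs.

If $B\le\frac1{12}\sum_jc_j$, the algorithm queries $J$ with probability at most $\frac1{12}$. It then succeeds with probability at most $\frac{13}{24}<\frac7{12}$. Hence $B=\Omega(\sum_jc_j)$.

**Step 2: grouping the terms.** Take a maximizer $\mu$ of (1.3). Average it with a distribution that picks a uniformly random term and then one of its blocks. This loses at most a factor of $2$ and ensures $\mu(S_j)\ge1/(2m)$.

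Let $T_0$ be a large constant. The terms with $Q_j^\alpha\mu(S_j)^\gamma<T_0$ contribute $O(\sum_jc_j)$ to (1.3). By Step 1, we may assume that the remaining terms contribute $\Omega(\mathcal C)$. They all have $Q_j\ge1$, so they fall into $O(\Lambda^2)$ classes of the form $Q_j\in[Q,2Q)$ and $\mu(S_j)\in[\omega,2\omega)$. Some class $\mathcal J$ satisfies

$$Q^\alpha\omega^\gamma\sum_{j\in\mathcal J}c_j=\Omega(\mathcal C/\Lambda^2).\tag{7.1}$$

Draw $k=\lceil1/\omega\rceil$ blocks independently from $\mu$. Each $S_j$ with $j\in\mathcal J$ is hit with probability at least $1/2$. So some set of at most $k$ blocks hits terms carrying half of the cost of $\mathcal J$.

Assign each of these terms to one chosen block that it reads. This partitions them into groups $g$, with distinct blocks $i_g$ and total costs $C_g$. Discard the groups with less than a $1/(2k)$ fraction of the assigned cost. For the remaining groups, let $C=\sum_gC_g$ and $\lambda_g=C_g/C$. Then

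$$C\ge\tfrac14\sum_{j\in\mathcal J}c_j,\qquad\lambda_g\ge\omega/4.\tag{7.2}$$

**Step 3: the hard instance.** Let $T=\lfloor c\,Q^\alpha\omega^\gamma\rfloor$, where $c>0$ is a small constant fixed below. We take $T_0$ large enough that $T\ge1$.

Independently for each group, draw uniformly random orthonormal vectors $u_{g,1},\dots,u_{g,2T}\in\mathbb R^d$. Set $\eta_g=\sqrt{\lambda_g/(32T^3)}$. Define $y_{g,0}=2T\eta_g$ and $y_{g,l}=\langle u_{g,l},x_{i_g}\rangle$. For $1\le l\le2T$, *link* $l$ of group $g$ is the convex function

$$\frac{Q}{2^{p+1}(p+1)!}\,\big(y_{g,l-1}-y_{g,l}-\eta_g\big)_+^{p+1}.$$

Give each link independently to a term $j$ of its group, chosen with probability $c_j/C_g$. Let $f_j$ be the sum of the links it holds. Terms that hold no link are zero.

The map from $x_{i_g}$ to the vector of link arguments is affine and $2$-Lipschitz. The function $\sum_l(s_l)_+^{p+1}$, over any set of indices $l$, is $(p,(p+1)!)$-smooth. Hence each $f_j$ is $(p,Q)$-smooth.

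All links vanish at the point with $x_{i_g}=\sum_l(2T-l)\eta_gu_{g,l}$ and all other blocks zero. Its squared norm is at most $\sum_g8T^3\eta_g^2=1/4$, so it is feasible and $\min F=0$.

On the other hand, suppose $|y_{g,T}|\le\eta_g/2$. Then the arguments of the first $T$ links of group $g$ sum to at least $T\eta_g/2$. By Jensen's inequality, this group contributes at least

$$\frac{QT(\eta_g/2)^{p+1}}{2^{p+1}(p+1)!}=\Omega\big(\lambda_g\cdot Q\,\omega^{\frac{p-1}2}\,T^{-\frac{3p+1}2}\big)\ge3\lambda_g\tag{7.3}$$

to $F$, provided that $c$ is small enough.

**Step 4: bounding the progress.** We run the algorithm against a simulated oracle that keeps a counter $N_g$ for each group, starting at $0$. On a query to a term $j$ of group $g$ with $N_g<2T$, the counter advances by one if either of the following holds:

- term $j$ holds link $N_g+1$;
- the cost spent on the group since its last advance, including this query, is at least $C_g/2$.

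The oracle then answers using only the links of $j$ with index at most $N_g$.

Given the history, all that is known about the holder of link $N_g+1$ is that it avoids a set of terms of total cost below $C_g/2$. So the first condition holds with probability at most $2c_j/C_g$. The second holds at most once per $C_g/2$ units of cost spent on the group. Therefore

$$\mathbb E\sum_g\lambda_gN_g\le4B/C.$$

Suppose $B\le CT/32$. By Markov's inequality, with probability at least $3/4$ the groups with $N_g<T$ have total weight at least $1/2$.

Call the run *bad* if some query to a group $g$, or the output, has $|y_{g,l}|>\eta_g/2$ for an index $l$ above the value of $N_g$ just before it. Given the history, each such $u_{g,l}$ is uniform on the unit sphere of a subspace of dimension at least $d-2T$. There are at most $CT/(32\min_jc_j)$ queries, and each has norm at most $1/2$. By Chebyshev's inequality and a union bound, the run is bad with probability at most $1/12$ when $d$ is large enough.

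If the run is not bad, all simulated answers are correct. To see this, consider a query made when the counter equals $N_g$. Every link beyond $N_g+1$ has a nonpositive argument, so it vanishes together with its first $p$ derivatives. Link $N_g+1$ is included in the answer whenever the queried term holds it.

In a run that is not bad, (7.3) applies at the output to every group with $N_g<T$. So with probability at least $\frac34-\frac1{12}=\frac23$, the output has error at least $3/2$. This contradicts success probability $7/12$. Hence $B>CT/32$, which is $\Omega(\mathcal C/\Lambda^2)$ by (7.1) and (7.2). $\square$
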